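\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\begin{document}

\title[A short convergence proof for ASHBM]{A short convergence proof for adaptive stochastic heavy ball momentum for linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive stochastic heavy ball momentum (ASHBM) method of Zeng, Han, Su, and Xie solves consistent linear systems without knowledge of any singular value. Their main theorem gives linear convergence in expectation, with a bound at least as good as the one for the method without momentum. Its proof rests on a separate convergence theorem for the stochastic Polyak step-size and on a case analysis that excludes breakdown. We prove the same theorem, with the same hypotheses and constants, from two inner products and a short chain of inequalities. No adaptive parameter is estimated. Instead, the new iterate is compared with a gradient step that is linear in the error and whose mean is explicit. The comparison also shows that ASHBM inherits the mini-batch rate of tuned stochastic gradient descent.
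\end{abstract}

\maketitle

\let\thefootnote\relax\footnotetext{Key words: heavy ball momentum, randomized linear solvers, orthogonal projection, linear convergence}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65F10, 65F20, 68W20}

\section{Introduction}

Linear systems from tomography and data fitting are often too large to be read in full at every iteration. The randomized Kaczmarz (RK) method \cite{SV09} and, more generally, stochastic gradient descent (SGD) therefore work with a small sample of the equations at a time. Polyak's heavy ball momentum \cite{Pol64} can speed these methods up, but the standard choices of its parameters depend on the spectrum of the matrix \cite{LR20}.

Let
\begin{equation}\label{LS}
Ax=b,\qquad 0\neq A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
be consistent. For a matrix $S$ with $m$ rows, put $f_S(x):=\frac12\|S^\top(Ax-b)\|_2^2$. With random matrices $S_k$, the stochastic heavy ball iteration reads
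\begin{equation}\label{SHBM}
x^{k+1}=x^k-\alpha_k\nabla f_{S_k}(x^k)+\beta_k(x^k-x^{k-1}).
\end{equation}
Zeng, Han, Su, and Xie \cite{ZHSX24} found that the pair $(\alpha_k,\beta_k)$ minimizing the next error can be computed without knowing the solution. They called the result the adaptive stochastic heavy ball momentum (ASHBM) method. Their main result \cite[Theorem 4.2]{ZHSX24} says that one step multiplies the squared error, in expectation, by at most
\[
(1-\gamma_k)\Bigg(1-\frac{\sigma_{\min}^2(H_k^{1/2}A)}{\lambda_{\max}^{(k)}}\Bigg).
\]
Here $H_k$ and $\lambda_{\max}^{(k)}$ describe the sampling, and $\gamma_k\in[0,1]$ measures the gain from momentum. The purpose of this paper is to give a simpler proof of that result.

\subsection{Our contributions}

\begin{itemize}
\item[1.] We prove the theorem in full (Theorem \ref{main}). The matrix may have any rank, the sample spaces may be unbounded and may change with $k$, and the factor $1-\gamma_k$ is retained. The proof includes the well-definedness of the method and the effect of resampling, and it invokes no result of \cite{ZHSX24} or of any other paper.

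\item[2.] The original proof computes the error exactly, first for the Polyak step and then for a momentum correction, and bounds the Polyak step-size from below. We do neither. The new error is the shortest vector of a plane, so any convenient vector of that plane bounds it. One comparison produces $1-\gamma_k$, and a second, with a linear gradient step, produces the other factor. Remark \ref{compare} lists the steps that disappear.

\item[3.] The step-size in the second comparison is arbitrary, so one-step bounds for tuned SGD pass to ASHBM. As an example, we obtain a mini-batch speedup which the original bound does not detect (Corollary \ref{batch}).
\end{itemize}

\subsection{Related work}

\subsubsection{Kaczmarz method}
Strohmer and Vershynin \cite{SV09} established the linear rate of RK. Gower and Richt\'arik \cite{GR15} and Richt\'arik and Tak\'a\v{c} \cite{RT20} treated general sampling matrices by writing the new error as a random matrix times the old one and averaging that matrix. Our last step is this standard computation.

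Rieger \cite{Rie23} accelerated Kaczmarz cycles by minimizing the error over an affine space through earlier iterates. He excluded breakdown by noting that a strictly better point cannot lie in a space over which the error is already minimal \cite[Lemma 6]{Rie23}. The independence argument in Proposition \ref{orth} is the same idea, and it is also familiar from the conjugate gradient method \cite{HS52}.

\subsubsection{Polyak step-size}
Without momentum, the error-minimizing step for \eqref{LS} is a stochastic Polyak step \cite{LVLL21}. It appears in the block Kaczmarz method of Necoara \cite{Nec19}. For general sampling matrices it is analyzed in \cite[Theorem 3.3]{ZHSX24} and \cite[Theorem 3.2]{LW23} through a lower bound on the step-size. We use instead the textbook device of bounding an exact line search by a fixed step; see \cite[Section 9.3.1]{BV04}.

\subsubsection{Heavy ball momentum method}
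Loizou and Richt\'arik \cite{LR20} analyzed stochastic momentum with constant parameters. The work closest to ours is \cite{ZHSX24}. The algorithm, the theorem, the quantity $\gamma_k$, and the view of a step as an orthogonal projection all belong to that paper, and our references to it follow the numbering of its arXiv version.

Later papers treat related methods. Lorenz and Winkler \cite[Theorem 4.3]{LW23} studied a Bregman--Kaczmarz method in which only $\beta_k$ is optimized. They insert a trial value of $\beta_k$, much as in our first comparison, and then appeal to their theorem for the method without momentum; the gain is additive. Guo, Xiang, Han, and Xie \cite[Theorem 4.5]{GXHX25} carried the factor $1-\gamma_k$ over to the randomized Douglas--Rachford method, and Sun, Han, and Xie \cite{SHX25} considered larger search spaces. For a randomized conjugate gradient method, Zeng, Cai, Han, and Xie \cite[Theorem 2.4]{ZCHX26} expand the error and bound the step-size from below, which leads to a factor of a different form. We know of no proof of \cite[Theorem 4.2]{ZHSX24} itself other than the original one. We claim no novelty for the individual devices above, only for the proof assembled from them.

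\subsection{Organization}
Section 2 fixes the notation and the sampling model. Section 3 contains the method and the proof. Section 4 treats mini-batches, and Section 5 concludes.

\section{Notation and preliminaries}

\subsection{Notations}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix $B$ has rows $B_{i,:}$, columns $B_{:,i}$, pseudoinverse $B^\dagger$, and smallest nonzero singular value $\sigma_{\min}(B)$. Thus
\begin{equation}\label{sigma}
\|Bz\|_2\geq\sigma_{\min}(B)\|z\|_2\qquad\text{for }z\in\Null(B)^\perp .
\end{equation}
For symmetric matrices, $\lambda_{\max}(\cdot)$ is the largest eigenvalue, and $B\preceq C$ means that $C-B$ is positive semidefinite. The vector $A^\dagger b$ is the only solution of \eqref{LS} in $\Range(A^\top)$.

\subsection{The sampling matrices}
At iteration $k$, matrices with $m$ rows are drawn from a probability space $(\Omega_k,\mathcal F_k,P_k)$, independently of all earlier draws. Integration with respect to $P_k$ is written $\E_{P_k}$. The hypothesis on the sampling is that of \cite{ZHSX24}.

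\begin{assumption}\label{ass}
Each matrix $\E_{P_k}[SS^\top]$, $k\geq0$, is finite and positive definite.
\end{assumption}

Let $w_k(S):=\|S\|_2^{-2}$ if $\Omega_k$ is unbounded and $S\neq0$, and let $w_k(S):=1$ otherwise. The constants of \cite{ZHSX24} are then
\begin{equation}\label{constants}
H_k:=\E_{P_k}\big[w_k(S)SS^\top\big],\qquad
\lambda_{\max}^{(k)}:=\sup_{S\in\Omega_k}\lambda_{\max}\big(w_k(S)A^\top SS^\top A\big).
\end{equation}
Both are finite, because $w_k(S)SS^\top$ is bounded on $\Omega_k$.

\begin{lemma}\label{pos}
Under Assumption \ref{ass}, $P_k(S^\top y\neq0)>0$ for every $y\neq0$. Moreover, $H_k$ is positive definite and $\lambda_{\max}^{(k)}>0$.
\end{lemma}

\begin{proof}
The first claim follows from $\E_{P_k}\|S^\top y\|_2^2>0$. Since $w_k>0$, it gives $y^\top H_ky=\E_{P_k}[w_k(S)\|S^\top y\|_2^2]>0$. Hence also $\lambda_{\max}^{(k)}\geq\lambda_{\max}(A^\top H_kA)>0$.
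\end{proof}

\section{Acceleration by adaptive heavy ball momentum}

Put $x^{-1}:=x^0$. We denote the error, the previous step, and the sampled gradient by
\[
e^k:=x^k-A^\dagger b,\qquad d^k:=x^k-x^{k-1},\qquad g^k:=\nabla f_{S_k}(x^k)=A^\top S_kS_k^\top Ae^k,
\]
and we let $V_k:=\Span\{g^k,d^k\}$. The method accepts only samples from
\[
\mathcal Q_k:=\{S\in\Omega_k\mid S^\top(Ax^k-b)\neq0\}.
\]
Since $Ae^k=Ax^k-b$, every $S_k\in\mathcal Q_k$ satisfies
\begin{equation}\label{sk}
s_k:=\|S_k^\top(Ax^k-b)\|_2^2=\langle e^k,g^k\rangle>0 .
\end{equation}
The parameters of \cite{ZHSX24} are $\alpha_0:=s_0/\|g^0\|_2^2$, $\beta_0:=0$, and, for $k\geq1$,
\begin{equation}\label{param}
\alpha_k:=\frac{s_k\|d^k\|_2^2}{\Delta_k},\qquad
\beta_k:=\frac{s_k\langle g^k,d^k\rangle}{\Delta_k},\qquad
\Delta_k:=\|g^k\|_2^2\|d^k\|_2^2-\langle g^k,d^k\rangle^2 .
\end{equation}
By \eqref{SHBM}, the step taken is $d^{k+1}=-\alpha_kg^k+\beta_kd^k\in V_k$. The next proposition is the only place where the values of $\alpha_k$ and $\beta_k$ are used.

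\begin{prop}\label{orth}
If $S_j\in\mathcal Q_j$ for $0\leq j\leq k$, then $x^{k+1}$ is well-defined, $d^{k+1}\neq0$, and $e^{k+1}\perp V_k$.
\end{prop}

\begin{proof}
We use induction. For $k=0$ we have $d^0=0$, and $g^0\neq0$ by \eqref{sk}. For $k\geq1$, the vector $d^k\in V_{k-1}$ is nonzero and orthogonal to $e^k$. By \eqref{sk}, $g^k$ is not orthogonal to $e^k$, so it is not a multiple of $d^k$, and $\Delta_k>0$. In both cases $x^{k+1}$ is defined and $\langle e^k,d^k\rangle=0$. Inserting the parameters gives
\[
\langle d^{k+1},g^k\rangle=-s_k,\qquad \langle d^{k+1},d^k\rangle=0 .
\]
Thus $d^{k+1}\neq0$, and $e^{k+1}=e^k+d^{k+1}$ is orthogonal to $g^k$ and $d^k$.
\end{proof}

Algorithm \ref{alg} restates the method \cite[Algorithm 3]{ZHSX24}.

\begin{algorithm}[htbp]
\caption{ASHBM}\label{alg}
\textbf{Input:} $A$, $b$, the spaces $(\Omega_k,\mathcal F_k,P_k)$, and $x^0\in\Range(A^\top)$. For $k=0,1,2,\ldots$:
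\begin{enumerate}
\item[1:] If $Ax^k=b$, stop and return $x^k$.
\item[2:] Draw from $P_k$ repeatedly, and let $S_k$ be the first draw that lies in $\mathcal Q_k$.
\item[3:] Set $x^{k+1}=x^k-\alpha_kg^k+\beta_kd^k$ with the parameters above.
\end{enumerate}
\end{algorithm}

If $Ax^k\neq b$, then $P_k(\mathcal Q_k)>0$ by Lemma \ref{pos}. So Step 2 ends almost surely, and the law of $S_k$ is $P_k$ conditioned on $\mathcal Q_k$. All gradients lie in $\Range(A^\top)$, hence so do all $x^k$ and $e^k$. In particular, the algorithm can stop only at $A^\dagger b$.

\subsection{Convergence analysis}

The gain from momentum is defined in \cite{ZHSX24} through the vectors
\[
\tilde e^{k+1}:=e^k-\frac{s_k}{\|g^k\|_2^2}\,g^k,\qquad
u_k:=\langle g^k,d^k\rangle g^k-\|g^k\|_2^2\,d^k ,
\]
the first of which is the error after a Polyak step. If $\theta_k$ is the angle between them, then
\begin{equation}\label{gamma}
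\gamma_k:=\inf_{S_k\in\mathcal Q_k}\cos^2\theta_k .
\end{equation}
When $u_k=0$, which happens only for $k=0$, we take $\theta_k=\pi/2$. When $u_k\neq0$ and $\tilde e^{k+1}=0$, the angle may be given any value. We write $\E_k$ for the expectation over $S_k$ with $x^0,\ldots,x^k$ fixed. This is the expectation denoted by $\E[\,\cdot\mid x^k]$ in \cite{ZHSX24}; note that $\gamma_k$ depends on $x^{k-1}$ as well as on $x^k$.

\begin{theorem}[{\cite[Theorem 4.2]{ZHSX24}}]\label{main}
Let \eqref{LS} be consistent and let Assumption \ref{ass} hold. At every iteration $k\geq0$ with $Ax^k\neq b$, Algorithm \ref{alg} satisfies
\[
\E_k\|x^{k+1}-A^\dagger b\|_2^2\leq
(1-\gamma_k)\Bigg(1-\frac{\sigma_{\min}^2(H_k^{1/2}A)}{\lambda_{\max}^{(k)}}\Bigg)\|x^k-A^\dagger b\|_2^2,
\]
with the constants defined in \eqref{constants} and \eqref{gamma}.
\end{theorem}

\begin{proof}
Write $e:=e^k$, and for $S\in\Omega_k$ let
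\[
\phi(S):=\min_{\omega\in\R}\|e-\omega A^\top SS^\top Ae\|_2^2 .
\]
By \eqref{sk} we have $\tilde e^{k+1}\perp g^k$, so $\phi(S_k)=\|\tilde e^{k+1}\|_2^2$.

By Proposition \ref{orth}, $e^{k+1}$ is the shortest vector of $e+V_k$. This set contains $\tilde e^{k+1}+\Span\{u_k\}$, whose distance from the origin is $\|\tilde e^{k+1}\|_2\sin\theta_k$. Hence $\|e^{k+1}\|_2^2\leq(1-\gamma_k)\phi(S_k)$. Next, $\phi\leq\|e\|_2^2$ everywhere, with equality outside $\mathcal Q_k$, so conditioning on $\mathcal Q_k$ cannot increase the mean of $\phi$. Therefore
\begin{equation}\label{first}
\E_k\|e^{k+1}\|_2^2\leq(1-\gamma_k)\,\E_{P_k}[\phi(S)] .
\end{equation}

Now try $\omega=w_k(S)/\lambda_{\max}^{(k)}$ in the minimum. By \eqref{constants}, the matrix $M:=\omega A^\top SS^\top A$ satisfies $0\preceq M\preceq I$, and so $(I-M)^2\preceq I-M$. Thus
\begin{equation}\label{second}
\E_{P_k}[\phi(S)]\leq\E_{P_k}\|(I-M)e\|_2^2\leq e^\top\big(I-\E_{P_k}[M]\big)e
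=\|e\|_2^2-\frac{\|H_k^{1/2}Ae\|_2^2}{\lambda_{\max}^{(k)}} .
\end{equation}
Since $H_k$ is positive definite, $e\in\Range(A^\top)=\Null(H_k^{1/2}A)^\perp$. The theorem follows from \eqref{first}, \eqref{second}, and \eqref{sigma}.
\end{proof}

\begin{remark}\label{compare}
The proof in \cite{ZHSX24} has four parts, which are replaced here as follows.
\begin{itemize}
\item[(i)] Its Theorem 3.3 expands the error of the Polyak step and bounds the step-size from below, separately for bounded and unbounded $\Omega_k$. Its Section 3.2 then states without proof that the bound survives resampling. Here the single line \eqref{second} does the first job, and the sentence before \eqref{first} proves the second.
\item[(ii)] The proof of its Theorem 4.2 computes $\|u_k\|_2$, identifies $e^{k+1}-\tilde e^{k+1}$ as an explicit multiple of $u_k$, and evaluates its length. Here the only property of $u_k$ that is used is $u_k\in V_k$.
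\item[(iii)] Its Proposition 4.1 proves $\Delta_k\neq0$ in two stages. It shows that the steps are nonzero by cases on the dimension of the search space, and then derives a contradiction from the orthogonality of consecutive steps. Here it suffices that $e^k$ is orthogonal to $d^k\neq0$ but not to $g^k$.
\item[(iv)] Its Lemmas 2.3--2.5, the last of which uses a truncation argument, reduce to \eqref{sk} and Lemma \ref{pos}.
\end{itemize}
\end{remark}

\section{Connection to mini-batch methods}

This section is not needed for Theorem \ref{main}. It shows what is gained by comparing steps instead of estimating them: any trial step-size may be inserted in \eqref{first}, even one that the algorithm could not compute.

Suppose that $A$ has no zero row. Draw $i_1,\ldots,i_p$ independently, each equal to $i$ with probability $\|A_{i,:}\|_2^2/\|A\|_F^2$, and let
\begin{equation}\label{minibatch}
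S=\frac1{\sqrt p}\bigg[\frac{I_{:,i_1}}{\|A_{i_1,:}\|_2},\ \ldots,\ \frac{I_{:,i_p}}{\|A_{i_p,:}\|_2}\bigg].
\end{equation}
Then $H_k=I/\|A\|_F^2$, and $\lambda_{\max}^{(k)}=1$ because all the indices may coincide. The second factor in Theorem \ref{main} is therefore $1-\sigma_{\min}^2(A)/\|A\|_F^2$ for every $p$. A better trial step gives a bound that improves with $p$.

\begin{corollary}\label{batch}
With the sampling \eqref{minibatch}, at every iteration with $Ax^k\neq b$, Algorithm \ref{alg} satisfies
\[
\E_k\|e^{k+1}\|_2^2\leq(1-\gamma_k)\bigg(1-\frac{p\,\sigma_{\min}^2(A)}{\|A\|_F^2+(p-1)\|A\|_2^2}\bigg)\|e^k\|_2^2 .
\]
\end{corollary}

\begin{proof}
The matrix $N:=A^\top SS^\top A$ is the average of $p$ independent orthogonal projectors, each with mean $W:=A^\top A/\|A\|_F^2$. Hence
\[
\E_{P_k}[N^2]=\tfrac1pW+\big(1-\tfrac1p\big)W^2\preceq\xi W,\qquad
\xi:=\frac{\|A\|_F^2+(p-1)\|A\|_2^2}{p\,\|A\|_F^2},
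\]
and so $\E_{P_k}[(I-N/\xi)^2]\preceq I-W/\xi$. Bound $\phi$ in \eqref{first} by taking $\omega=1/\xi$, and apply \eqref{sigma} with $B=A$.
\end{proof}

The moment computation and the resulting factor for SGD are due to Richt\'arik and Tak\'a\v{c} \cite{RT20}. Their step-size $1/\xi$ requires $\|A\|_2$, whereas ASHBM attains the same factor without it.

\section{Concluding remarks}

The convergence theorem for ASHBM follows from the orthogonality $e^{k+1}\perp V_k$ and two comparisons, with no estimate of $\alpha_k$, $\beta_k$, or the Polyak step-size. The same argument transfers any one-step mean-square bound for SGD to ASHBM.

As in \cite{ZHSX24}, the factor $1-\gamma_k$ depends on the iterates and may equal one. The argument does not quantify the benefit of momentum in terms of $A$ and the sampling alone. It would be of interest to know for which distributions such a bound holds.

\end{document}
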